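\documentclass[11pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\var}{\mathrm{Var}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent{\bf #1:}}{\hfill\rule{1ex}{1ex}\par\medskip}

\begin{document}
\title{Least variable externalities in a LCFS-PR $M/G/1$ queue with types, and the minimal overlap of unit squares in a rectangle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a LCFS-PR $M/G/1$ queue in which arrivals have uniformly distributed types, and each waiting customer pays extra while he is overtaken by types from a window of a common size. We ask how little the externalities of a new customer can fluctuate, given only the queue length and the workload. This leads to the problem of placing $N$ axis-parallel unit cubes in a $d$-dimensional box as evenly as possible. The case $d=1$ is the problem of Jacobovic and Levering. We solve the case $d=2$ for every $N$ and every rectangle. One explicit arrangement minimizes the total overlap and the integral of every convex function of the covering multiplicity, and it minimizes the externalities in the convex order. For $d=3$ a common minimizer need not exist, and for $d\geq4$ the formula for the minimum fails in arbitrarily large boxes. Nevertheless, the formula holds in every dimension when the density $\theta$ of the cubes is at distance at least $24d4^d\lceil\theta\rceil/L$ from the integers, where $L$ is the shortest side of the box.
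\end{abstract}

\bigskip
\noindent{\bf AMS Subject Classification (MSC2010):} 60K25, 60E15, 52C15, 52C17, 90C27.

\section{Introduction}

\subsection{Externalities in queues}
The externalities of a customer are the costs that the other customers would be spared in his absence. Since Naor \cite{Naor}, they have served as the basis for congestion tolls. Their mean was studied in \cite{HR} and their distribution in \cite{JLB,JM}.

This distribution depends on the detailed state of the system, which a manager may not observe. Jacobovic and Levering \cite{JL} therefore asked for the smallest variance that is consistent with a given queue length and workload under the preemptive last-come, first-served (LCFS-PR) discipline. For several families of parameters they reduced this continuous problem to a combinatorial one, namely splitting an integer into almost equal parts. They conjectured that the reduction is always valid.

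We show that this reduction is the one-dimensional case of a principle about overlapping cubes. The further dimensions appear when the cost of waiting depends on who is being served. The principle holds without exception in dimension two, where it controls all convex risks at once, and it has exceptions in every higher dimension.

\subsection{Externalities in a LCFS-PR M/G/1 queue with types}
Let customers arrive at a LCFS-PR server according to a Poisson process with rate $\lambda$. Their service demands are iid with moments $\mu_1$ and $\mu_2\leq\infty$, and $\rho\equiv\lambda\mu_1\in(0,1)$. At time zero a tagged customer $c$ finds $c_1,\ldots,c_N$, listed in order of arrival, with remaining service times $v_1,\ldots,v_N$. We take the demand of $c$ as the unit of time and write
\[
s_i\equiv v_i+\cdots+v_{N-1}\quad(s_N\equiv0),\qquad w\equiv s_1,\qquad L_1\equiv w+1 .
\]

We add types to this model. Fix $d\geq1$ and $L_2,\ldots,L_d\geq1$. Each customer who arrives after time zero has an independent type, which is uniform on $\cT\equiv\prod_{a=2}^d[0,L_a)$. Let $A$ be the volume of $\cT$. Throughout, a \emph{cube} is a translate of a product of copies of $[0,1)$. Each $c_i$ has a \emph{window}, which is a cube $W_i\subseteq\cT$, and the later arrivals with types in $W_i$ are his \emph{rivals}. While he is in the system, $c_i$ pays at rate $\gamma\geq0$, and this rate rises to $\gamma+1$ whenever a rival is in service. Rivals may be competitors with a similar product, or jobs that use the same range of memory.

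The externalities $\cE$ are the total amount that $c_1,\ldots,c_N$ would save without $c$. If $d=1$, then $\cT$ is a point, $A=1$, and $\cE$ is an affine function of the usual externalities. If $d=2$, a quantile transformation covers any continuous type distribution on the line, with windows that are intervals of equal probability.

Call the amount of service already given to the customers present at time zero, minus $v_N$, the \emph{level}. Later arrivals interrupt this service at levels that form a Poisson process with rate $\lambda$. The interruptions are iid busy periods, which do not depend on the presence of $c$. Customer $c_i$ leaves at level $s_i$ without $c$, and at level $s_i+1$ with $c$. Accordingly, we describe the state by the cubes
\[
Q_i\equiv[s_i,s_i+1)\times W_i\ \subseteq\ \cB\equiv\prod_{a=1}^d[0,L_a).
\]
A list $\bQ=(Q_1,\ldots,Q_N)$ of cubes in a box, with repetitions allowed, is called an \emph{arrangement}. Its \emph{multiplicity} $m(z)$ is the number of cubes that contain $z$. Its projection on the first axis is a one-dimensional arrangement $\pi\bQ$, whose multiplicity we denote by $n(s)$. The description above shows that $\cE-\gamma N$ is a compound Poisson sum. The mean number of summands is $\lambda L_1$, and each is distributed as
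\begin{equation}\label{eq:jump}
X\equiv\sum_{j=1}^K B_j\left[\gamma n(S)+m(S,U_j)\right].
\end{equation}
Here $B_1,\ldots,B_K$ are the demands in a busy period. The variables $S,U_1,U_2,\ldots$ are independent of them and of each other, $S$ is uniform on $[0,L_1)$, and each $U_j$ is uniform on $\cT$.

The mean of $\cE$ does not depend on $\bQ$. To compute the variance, define the \emph{total overlap}
\begin{equation}\label{eq:f}
f(\bQ)\equiv\sum_{i<j}|Q_i\cap Q_j|=\int_{\cB}\binom{m(z)}{2}\,dz .
\end{equation}
Assume that $\mu_2<\infty$. Then $E(\sum_jB_j)^2=\mu_2/(1-\rho)^3$ and $E\sum_jB_j^2=\mu_2/(1-\rho)$. Conditioning on $S$ in $\var(\cE)=\lambda L_1EX^2$ gives
\begin{equation}\label{eq:var}
\var(\cE)=\omega_1\left[N+2f(\pi\bQ)\right]+\omega_2\left[N+2f(\bQ)\right],
\end{equation}
with the positive coefficients
\[
\omega_1\equiv\frac{\lambda\mu_2}{1-\rho}\left[\frac{(\gamma+1/A)^2}{(1-\rho)^2}-\frac1{A^2}\right],\qquad
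\omega_2\equiv\frac{\lambda\mu_2}{(1-\rho)A}.
\]

\subsection{Problem statement}
Suppose that the manager knows $N$ and $w$, but neither the individual service times nor the positions of the windows. As in \cite{JL}, we allow $v_i=0$ and $\sum_{i<N}v_i\leq w$. Up to relabeling and a shift of the levels, the possible states then form the set $\Lambda$ of all arrangements of $N$ cubes in $\cB$.

The largest variance is obtained with identical windows, so it poses no new problem. We look for the smallest variance. More ambitiously, we look for a state $\bQ^*$ such that
\begin{equation}\label{eq:cx}
E\psi\left(\cE(\bQ^*)\right)\leq E\psi\left(\cE(\bQ)\right)\quad\text{for every $\bQ\in\Lambda$ and every convex $\psi:\mathbb{R}\to\mathbb{R}$}.
\end{equation}

When $d=1$, the overlap is the function $\sum_{k\leq\ell<N}(1-\sum_{i=k}^\ell v_i)^+$ of \cite{JL}, and its minimization is a linear program. When $d\geq2$, the cubes have no natural order and the problem is not convex.

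\subsection{Geometric version}
For a convex function $\phi$ on the nonnegative integers, consider
\begin{equation}\label{opt:geometric}
\min_{\bQ\in\Lambda}\int_{\cB}\phi(m(z))\,dz .
\end{equation}
This problem has three further interpretations.

\subsubsection{Location problem}
A planner places $N$ stations in a rectangular region, and each station serves a unit square inside it. The choice $\phi(m)=(1-m)^+$ asks for the largest served area. The choice $\phi(m)=(k-m)^+$ asks for the smallest unmet demand when every site requires $k$ stations.

\subsubsection{Sampling design}
A stationary random field with covariance $\prod_a(1-|z_a|)^+$ is observed at $N$ sites of $\prod_a[0,L_a-1]$. If the sites are the lower corners of the cubes, then the sample mean has variance $(N+2f(\bQ))/N^2$. Hence the minimizers of $f$ are the exact optimal designs for this estimator.

\subsubsection{Ground states}
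The function $f$ is the energy of $N$ parallel soft cubes that repel each other in proportion to their common volume. Its minimizers are the ground states in the container $\cB$.

\subsection{Additional related literature}
The closest results are one-dimensional. Jacobovic and Levering \cite[Theorems 2 and 3]{JL} minimize $f$ when $L_1$ is an integer, and under an arithmetic condition on $N$ and $\lfloor L_1\rfloor$. The integer case was also solved by S\"ut\H{o} \cite[Theorem 1]{Suto}, in a study of the overlap potential of Torquato and Stillinger \cite{TS}. For the triangular correlation on an interval, optimal designs with real weights in place of $N$ points are given in \cite[Theorem 4.3]{DPZ}. We know of no earlier solution of \eqref{opt:geometric} for general $N$ and general rectangles.

Several of our tools are classical. Averaging over the translates of a lattice goes back to Blichfeldt \cite{Blichfeldt}. The passage from multiplicities to the convex order is a stochastic convexity argument in the sense of \cite[Chapter 8]{SS}. The idea of rounding neighboring columns in opposite directions was suggested by the decomposition theory of totally unimodular systems \cite{BT}. The planar slices of our three-dimensional counterexample are the domino tilings studied by Canary \cite{Canary}.

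\subsection{Contribution and paper organization}
Section~\ref{sec:bound} derives a combinatorial lower bound for \eqref{opt:geometric} and for the variance, and it characterizes equality. The difficulty lies in deciding when the bound is attained.

Section~\ref{sec:plane} contains the main result. For $d=2$, an explicit arrangement attains the bound for all $N$, $L_1$, $L_2$ and $\phi$, and it satisfies \eqref{eq:cx}. Section~\ref{sec:higher} shows that two is the largest dimension in which the bound is always attained. It also shows that, in every dimension, the bound is attained and \eqref{eq:cx} has a solution when the density $N/|\cB|$ stays bounded and bounded away from the integers, and all sides are long enough. Section~\ref{sec:conjecture} discusses what remains open.

\section{Combinatorial lower bound}\label{sec:bound}
Write $L_a=p_a+r_a$ with $p_a\equiv\lfloor L_a\rfloor$. The \emph{grid} of $z\in\cB$ is $G(z)\equiv(z+\mathbb{Z}^d)\cap\cB$. Its size is $\kappa(z)=\prod_a\kappa_a(z_a)$, where $\kappa_a(z_a)$ equals $p_a+1$ if $z_a-\lfloor z_a\rfloor<r_a$, and equals $p_a$ otherwise. Every cube in $\cB$ contains exactly one point of every grid, so
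\begin{equation}\label{eq:gridsum}
\sum_{y\in G(z)}m(y)=N .
\end{equation}

\begin{definition}
An arrangement is \emph{flat} if on every grid the values of $m$ differ by at most one. Equivalently, $|m(z)-N/\kappa(z)|<1$ for all $z\in\cB$. An arrangement $\bQ$ is \emph{perfect} if both $\bQ$ and $\pi\bQ$ are flat.
\end{definition}

\begin{definition}
Let $\bar\phi$ be the linear interpolation of $\phi$, and put $h_\phi(\kappa,N)\equiv\kappa\bar\phi(N/\kappa)$. This is the sum of $\phi$ over $\kappa$ integers that add up to $N$ and differ by at most one. With $0^0\equiv1$, define
\begin{equation}\label{eq:H}
H_\phi(N;\cB)\equiv\int_{\cB}\bar\phi\left(\frac N{\kappa(z)}\right)dz
=\sum_{\epsilon\in\{0,1\}^d}h_\phi\Big(\prod_a(p_a+\epsilon_a),N\Big)\prod_a r_a^{\epsilon_a}(1-r_a)^{1-\epsilon_a}.
\end{equation}
For $\phi(m)=\binom m2$ we omit the subscript. In that case $h$ is the function of \cite[Definition 3]{JL}.
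\end{definition}

\begin{theorem}\label{thm:bound}
Let $d\geq1$.
\begin{enumerate}
\item Every $\bQ\in\Lambda$ satisfies $\int_{\cB}\phi(m)\geq H_\phi(N;\cB)$ for every convex $\phi$. Flat arrangements give equality. If $\phi$ is strictly convex, no other arrangement does.
\item If $\mu_2<\infty$, then
\begin{equation}\label{eq:varbound}
\var(\cE)\geq\omega_1\left[N+2H(N;[0,L_1))\right]+\omega_2\left[N+2H(N;\cB)\right],
\end{equation}
with equality if and only if $\bQ$ is perfect.
\item Every perfect arrangement $\bQ^*$ satisfies \eqref{eq:cx}.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:gridsum} and Jensen's inequality for $\bar\phi$,
\begin{equation}\label{eq:jensen}
\sum_{y\in G(z)}\phi(m(y))\geq h_\phi(\kappa(z),N).
\end{equation}
Equality holds if the values of $m$ on $G(z)$ differ by at most one. For strictly convex $\phi$ it holds only then. Now integrate over $z\in[0,1)^d$. Since the cubes and the box are half-open, both sides of \eqref{eq:jensen} are constant on $z+[0,\varepsilon)^d$ for small $\varepsilon$. Hence equality of the integrals forces equality on every grid. This proves part 1, and part 2 follows from \eqref{eq:var}.

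For part 3, let $\psi$ be convex and Lipschitz. Let $\kappa'$ denote the grid size in $\cT$, take independent variables $V_j$ that are uniform on $[0,1)$, and put
\[
\xi_j(k)\equiv\left\lfloor\frac k{\kappa'(U_j)}+V_j\right\rfloor,\qquad
g(k)\equiv E\psi\Big(\sum_{j=1}^KB_j[\gamma k+\xi_j(k)]\Big),\qquad k=0,1,\ldots
\]
For every convex $\phi$ we have
\begin{equation}\label{eq:xi}
E\phi(\xi_j(k))=E\bar\phi\left(k/\kappa'(U_j)\right)=H_\phi(k;\cT)/A .
\end{equation}
The section of $\bQ$ at level $s$ is an arrangement of $n(s)$ cubes in $\cT$. Part 1 therefore gives $E\phi(m(s,U_j))\geq E\phi(\xi_j(n(s)))$. Condition on the busy period, and replace the independent terms of \eqref{eq:jump} one at a time. This yields
\begin{equation}\label{eq:section}
E[\psi(X)\mid S=s]\geq g(n(s)).
\end{equation}
Sections of a flat arrangement are flat, so \eqref{eq:section} is an equality for $\bQ^*$.

We claim that $g$ is convex. Given the busy period, consider
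\[
\Phi(k_0,\ldots,k_K)\equiv E\psi\Big(\gamma k_0\sum_jB_j+\sum_jB_j\xi_j(k_j)\Big).
\]
Its mixed second differences are nonnegative, because $\psi$ is convex and each $\xi_j(\cdot)$ is nondecreasing. Its pure second differences are nonnegative too. For $k_0$ this is clear, and for the other variables it follows from independence and the middle expression in \eqref{eq:xi}. A second difference of $\Phi(k,\ldots,k)$ is a sum of differences of these two kinds, which proves the claim.

Part 1, applied to $\pi\bQ$ and $g$, now gives $E\psi(X)\geq H_g(N;[0,L_1))/L_1$, with equality for $\bQ^*$. Monotone convergence extends the comparison between $\bQ^*$ and $\bQ$ to all convex $\psi$. Finally, replacing the summands of the compound Poisson sum one at a time gives \eqref{eq:cx}.
\end{proof}

\section{Planar minimization}\label{sec:plane}
In the plane, a flat arrangement has to balance grids of up to four different sizes with the same $N$ squares. A product of two flat one-dimensional arrangements usually fails to do so, since the rounding errors are multiplied. Our construction uses the following vectors.

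\begin{definition}\label{def:D}
For an axis of length $p+r$, where $p\geq1$ is an integer and $0\leq r<1$, put $y_{2j}\equiv j$ and $y_{2j+1}\equiv j+r$. For an integer $k\geq0$ and $0\leq j\leq\kappa$, let
\[
C_\kappa(j)\equiv\left|\{0\leq t<k\ ;\ t\bmod\kappa<j\}\right|=j\lfloor k/\kappa\rfloor+\min(j,k\bmod\kappa).
\]
Define the vector $D^p(k)=(D^p_e(k))_{0\leq e<2p}$ by
\[
D^p_{2j}(k)\equiv C_{p+1}(j+1)-C_p(j),\qquad D^p_{2j+1}(k)\equiv C_p(j+1)-C_{p+1}(j+1),\qquad0\leq j<p .
\]
\end{definition}

\begin{theorem}\label{thm:plane}
Let $d=2$, and let $N\geq1$ and $L_1,L_2\geq1$ be arbitrary. Write $y_e$ and $y'_\ell$ for the points of Definition~\ref{def:D} on the two axes. For $0\leq e<2p_1$ and $0\leq\ell<2p_2$, put
\begin{equation}\label{eq:M}
n_e\equiv D^{p_1}_e(N),\qquad
M_{e\ell}\equiv\begin{cases}D^{p_2}_\ell(n_e)&e\text{ even},\\[2pt] D^{p_2}_{2p_2-1-\ell}(n_e)&e\text{ odd}.\end{cases}
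\end{equation}
The $M_{e\ell}$ are nonnegative integers with sum $N$, and the arrangement $\bQ^*$ that has $M_{e\ell}$ squares with lower left corner $(y_e,y'_\ell)$ is perfect.

Consequently, $\bQ^*$ solves \eqref{opt:geometric} for every convex $\phi$ and satisfies \eqref{eq:cx}. If $\mu_2<\infty$, the minimal variance is the right-hand side of \eqref{eq:varbound}. The minimal total overlap is
\begin{align}\label{eq:planar}
\min_{\bQ\in\Lambda}f(\bQ)={}&(1-r_1)(1-r_2)\,h\big(p_1p_2,N\big)+r_1(1-r_2)\,h\big((p_1+1)p_2,N\big)\\
&+(1-r_1)r_2\,h\big(p_1(p_2+1),N\big)+r_1r_2\,h\big((p_1+1)(p_2+1),N\big).\nonumber
\end{align}
\end{theorem}

\begin{remark}\normalfont
The largest area that $N$ axis-parallel unit squares can cover in the rectangle is obtained from \eqref{eq:planar} by replacing $h(\kappa,N)$ with $\min(\kappa,N)$.
\end{remark}

\begin{remark}\normalfont
The choice $L_2=1$ gives back the problem of \cite{JL}. The service times of $\bQ^*$ are then the sum of two vectors with almost equally spaced entries, of sizes $1-r_1$ and $r_1$. This is the form predicted in \cite[Conjecture 1]{JL}. That case needs only Lemma~\ref{lem:interlace} below, with the pair \eqref{eq:floor}.
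\end{remark}

\subsection{Implementation of Theorem \ref{thm:plane}}
The matrix $M$ is computed with $O(p_1p_2)$ arithmetic operations. It depends only on $N$, $p_1$ and $p_2$. To read off a state of the queue, list the squares by decreasing first coordinate. Their vertical sides are the windows, and the differences between successive first coordinates are $v_1,\ldots,v_{N-1}$. If these add up to less than $w$, add the remainder to $v_1$. This increases no overlap, so the state remains perfect.

\subsection{Demonstration}
Take $N=7$ and $L_1=L_2=2.5$, so that the available coordinates are $0,0.5,1,1.5$. Then
\[
D^2(7)=(3,1,1,2),\quad D^2(3)=(1,1,0,1),\quad D^2(2)=(1,0,1,0),\quad D^2(1)=(1,0,0,0).
\]
The seven corners are
\[
(0,0),\ (0,0.5),\ (0,1.5),\ (0.5,1.5),\ (1,0),\ (1.5,0.5),\ (1.5,1.5).
\]
Three pairs of squares overlap, with areas $\frac12$, $\frac12$ and $\frac14$. The total agrees with \eqref{eq:planar}, which gives $\frac14[h(4,7)+2h(6,7)+h(9,7)]=\frac54$.

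In general, the squares with a given first coordinate form a column. Even columns keep their surplus at the bottom of each vertical grid, and odd columns keep it at the top. A vertical line meets at most one column of each kind, and their rounding errors have opposite signs.

\subsection{Proof}
We begin on one axis, of length $p+r$. Integers $\alpha_0,\ldots,\alpha_p$ and $\beta_0,\ldots,\beta_{p+1}$ form an \emph{interlacing pair} of size $k$ if
\[
0=\beta_0=\alpha_0\leq\beta_1\leq\alpha_1\leq\cdots\leq\beta_p\leq\alpha_p=\beta_{p+1}=k .
\]

\begin{lemma}\label{lem:interlace}
Given an interlacing pair, place $\beta_{j+1}-\alpha_j$ unit intervals with left endpoint $j$, and $\alpha_{j+1}-\beta_{j+1}$ with left endpoint $j+r$, for each $0\leq j<p$. This arrangement of $k$ intervals has multiplicity $\beta_{j+1}-\beta_j$ on $[j,j+r)$ for $0\leq j\leq p$, and $\alpha_{j+1}-\alpha_j$ on $[j+r,j+1)$ for $0\leq j<p$.
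\end{lemma}

\begin{proof}
The first set is covered by the intervals that start at $j-1+r$ or at $j$. The second is covered by those that start at $j$ or at $j+r$. Add the two counts in each case. At the ends, use $\alpha_0=\beta_0$ and $\alpha_p=\beta_{p+1}$.
\end{proof}

For example, the inequalities $j/(p+1)\leq j/p\leq(j+1)/(p+1)$ show that
\begin{equation}\label{eq:floor}
\alpha_j=\lfloor kj/p\rfloor,\qquad\beta_j=\lfloor kj/(p+1)\rfloor
\end{equation}
is an interlacing pair, and it gives a flat arrangement. In the plane we need the stronger fact that the surplus can be pushed to the same end in both grids at once.

\begin{lemma}\label{lem:onesided}
The vector $D^p(k)$ is nonnegative with sum $k$. The arrangement with $D^p_e(k)$ intervals at $y_e$ and the arrangement with $D^p_{2p-1-e}(k)$ intervals at $y_e$ have the respective multiplicities
\begin{equation}\label{eq:onesided}
\left\lceil\frac{k-\lfloor z\rfloor}{\kappa(z)}\right\rceil\qquad\text{and}\qquad\left\lfloor\frac{k+\lfloor z\rfloor}{\kappa(z)}\right\rfloor .
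\end{equation}
\end{lemma}

\begin{proof}
We show that $\alpha_j=C_p(j)$ and $\beta_j=C_{p+1}(j)$ interlace. The inequalities $\beta_j\leq\alpha_j\leq\beta_{j+1}$ are clear for $j=0$ and $j=p$, so let $0<j<p$.

The nonnegative integers whose residue modulo $\kappa$ is less than $j$ are the numbers $u\kappa+v$ with $u\geq0$ and $0\leq v<j$. Each of these expressions is nondecreasing in $\kappa$. Counting those below $k$ gives $C_{p+1}(j)\leq C_p(j)$.

Next, put $i=p-j$. The nonnegative integers whose residue is among the $i$ largest are the numbers $(u+1)\kappa-i+v$ with $u\geq0$ and $0\leq v<i$. These also increase with $\kappa$, and $k-C_\kappa(\kappa-i)$ of them lie below $k$. Hence $k-C_{p+1}(j+1)\leq k-C_p(j)$.

By Lemma~\ref{lem:interlace}, the multiplicity at a point $z$ with $\lfloor z\rfloor=j$ and $\kappa(z)=\kappa$ is $C_\kappa(j+1)-C_\kappa(j)=\lceil(k-j)/\kappa\rceil$. Reversing the vector replaces $j$ with $\kappa-1-j$, which gives $\lfloor(k+j)/\kappa\rfloor$.
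\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
By Lemma~\ref{lem:onesided}, $M$ is nonnegative, its row sums are the $n_e$, and its total is $N$. Since $0\leq\lfloor z_1\rfloor<\kappa_1(z_1)$, the first formula in \eqref{eq:onesided} shows that $\pi\bQ^*$ is flat.

Fix $z=(z_1,z_2)$, and write $\kappa_a=\kappa_a(z_a)$ and $j=\lfloor z_2\rfloor$. The indices $e$ with $z_1\in[y_e,y_e+1)$ include at most one even and one odd number. Let $k'$ and $k''$ be the corresponding values of $n_e$, taking zero for a missing index. Then $k'+k''=n(z_1)$, and \eqref{eq:onesided} gives
\[
m(z)=\left\lceil\frac{k'-j}{\kappa_2}\right\rceil+\left\lfloor\frac{k''+j}{\kappa_2}\right\rfloor .
\]
The first rounding error lies in $[0,1)$ and the second in $(-1,0]$. Thus $|m(z)-n(z_1)/\kappa_2|<1$, and by integrality $|\kappa_2m(z)-n(z_1)|\leq\kappa_2-1$. We also have $|n(z_1)-N/\kappa_1|<1$. Together these give $|\kappa_2m(z)-N/\kappa_1|<\kappa_2$, so $\bQ^*$ is flat. The remaining assertions follow from Theorem~\ref{thm:bound}.
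\end{proof}

\section{Minimization in higher dimensions}\label{sec:higher}
In this section $\theta\equiv N/|\cB|$ denotes the density.

\subsection{When the bound is not attained}

\begin{theorem}\label{thm:negative}
Assume that all sides of $\cB$ lie in $(p,p+1)$ for some integer $p\geq3$. In each of the following cases there is no flat arrangement, and hence $\min_\Lambda f>H(N;\cB)$.
\begin{enumerate}
\item $d=3$, $p=3$ and $N=48$. In this case, no arrangement minimizes both $\int(m-1)^+$ and $\int(m-2)^+$.
\item $d\geq4$ and $N=p(p+1)^{d-1}$.
\item $d\geq9$, $p$ is sufficiently large in terms of $d$, and $0.4p\leq\theta\leq0.6p$.
\end{enumerate}
\end{theorem}

\begin{remark}\normalfont
In case 1, take $\gamma=0$ and unit service demands. For $\psi(t)=(t-1)^+$ and $\psi(t)=(t-2)^+$, \eqref{eq:jump} gives $E\psi(\cE)/\lambda\to A^{-1}\int\psi(m)$ as $\lambda\to0$. Therefore no single state satisfies \eqref{eq:cx} for all arrival rates.
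\end{remark}

\begin{proof}
On each axis, a unit interval contains exactly two of the points $y_0<y_1<\cdots<y_{2p}$, and they are consecutive. Record each point by its index. A cube then becomes a $2\times\cdots\times2$ \emph{block} of \emph{sites} in $\{0,\ldots,2p\}^d$. Call the number of odd coordinates of a site its \emph{rank}. A site of rank $j$ belongs to a grid of size $p^j(p+1)^{d-j}$. Suppose that a flat arrangement exists.

\medskip\noindent\emph{Step 1: structure when $N=p(p+1)^{d-1}$.}
This value of $N$ covers cases 1 and 2. At rank $j$ we have $N/\kappa=(1+1/p)^{j-1}$. Since $p\geq3$, flatness gives
\begin{equation}\label{eq:ranks}
m\leq1\text{ at rank }0,\qquad m=1\text{ at rank }1,\qquad m\in\{1,2\}\text{ at ranks }2\text{ and }3 .
\end{equation}
Consider an axis-parallel line through a site of rank 0. A block that meets it does so in one site of rank 0 and one of rank 1. The line has $p+1$ sites of the first kind and $p$ of the second. Hence it contains exactly one uncovered site, which has rank 0 and which we call a \emph{hole}. The blocks tile the rest of the line. In particular:
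\begin{equation}\label{eq:toward}
\text{along each axis, a block extends from its site of rank 0 toward the hole on that line.}
\end{equation}

No hole $z$ has three zero coordinates. Indeed, suppose that $z_1=z_2=z_3=0$, and let $\mathbf e_a$ denote the unit vectors. For $a\leq3$, the block that covers $z+\mathbf e_a$ occupies $\{1,2\}$ on axis $a$, and $\{0,1\}$ on the other two of the first three axes. These three blocks are distinct, and they all contain $z+\mathbf e_1+\mathbf e_2+\mathbf e_3$. This contradicts \eqref{eq:ranks}.

The line $\{0\}^{d-1}\times\{0,\ldots,2p\}$ contains a hole, so case 2 follows.

\medskip\noindent\emph{Step 2: no flat arrangement in case 1.}
By Step 1 and symmetry, no corner of $\{0,\ldots,6\}^3$ is a hole. On each face, the holes form a $4\times4$ permutation matrix without a corner entry. The center of the face has rank 2, so some block covers it. After applying a symmetry, we may assume that the center is $(3,3,0)$ and that this block contains $(2,2,0)$. By \eqref{eq:toward}, the permutation $\tau$ of $\{1,2,3,4\}$ satisfies $\tau(2)>2$ and $\tau^{-1}(2)>2$. Since $\{\tau(1),\tau(4)\}=\{2,3\}$, it follows that $\tau=3412$.

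Call an edge of the board \emph{short} at one of its two corners if its hole is at distance 2 from that corner. Each edge is short at exactly one of its ends. In the pattern $3412$ and its reflections, the two edges at any corner are both short there, or neither is. Any two edges at a corner of the board lie in a common face. Thus some corner, say the origin, has three short edges, and $(2,0,0)$, $(0,2,0)$, $(0,0,2)$ are holes.

The sites $(2,2,0)$, $(2,0,2)$, $(0,2,2)$ are then covered by three distinct blocks. By \eqref{eq:toward}, each of these blocks contains $(1,1,1)$. This contradicts \eqref{eq:ranks}.

\medskip\noindent\emph{Step 3: no common minimizer in case 1.}
The box holds 27 disjoint cubes. Taking 48 cubes from two copies of this packing gives $\int(m-2)^+=0$.

We next attain the bound of Theorem~\ref{thm:bound} for $\phi(m)=(m-1)^+$. Label the site $(2i,2j,2k)$ by $[i,j,k]$. Declare it a hole if $i\oplus j\oplus k=0$, where $\oplus$ is binary addition without carry. Give each of the other 48 sites of rank 0 the block prescribed by \eqref{eq:toward}. Realize the blocks by cubes whose corners have coordinates among the $y_e$, so that the values of $m$ at the sites determine $m$ everywhere.

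By construction, $m\leq1$ at rank 0 and $m=1$ at rank 1. We claim that all sites of ranks 2 and 3 are covered. A block that contains a site with a coordinate 0 (respectively 6) also contains the site with that coordinate changed to 1 (respectively 5). By induction on the rank and by symmetry, it suffices to check $(3,3,2k)$ for $k=0,1,2,3$, and $(3,3,3)$. The first four are covered by the blocks of $[1,2,0]$, $[1,2,1]$, $[1,1,2]$ and $[1,1,3]$. The last is covered by the block of $[1,1,2]$. Thus $\sum(m-1)^+=(48-\kappa)^+$ on every grid, which is equality in \eqref{eq:jensen}.

Every minimizer of $\int(m-1)^+$ must therefore have $m\leq1$ on the grids of size 64 and 48, and $m\geq1$ on those of size 36 and 27. If it also minimized $\int(m-2)^+$, it would satisfy $m\leq2$ and would be flat. This contradicts Step 2.

\medskip\noindent\emph{Step 4: case 3.}
For $J\subseteq\{1,\ldots,d\}$, let $\mathbf 1_J$ be the site with coordinates 1 on $J$ and 0 elsewhere, and let $\mathbf 1=(1,\ldots,1)$. Every block that contains some $\mathbf 1_J$ contains $\mathbf 1$. So there are $t\equiv m(\mathbf 1)-m(\mathbf 0)$ blocks that contain $\mathbf 1$ but not $\mathbf 0$. For each of them, select an axis on which it occupies $\{1,2\}$. Let $J$ be the set of axes that are never selected. Then $|J|\geq d-t$, and none of these $t$ blocks contains $\mathbf 1_J$. Hence $m(\mathbf 1_J)=m(\mathbf 0)$.

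Put $b=N/(p+1)^d$, $\zeta=b/p<1$ and $\eta=m(\mathbf 0)-b\in(-1,1)$. Flatness at $\mathbf 1_J$ and at $\mathbf 1$ gives
\[
b+\eta>b(1+1/p)^{|J|}-1\geq b+\zeta|J|-1,\qquad
t<b(1+1/p)^d+1-b-\eta .
\]
For fixed $d$, it follows that
\[
d\leq|J|+t<\frac{1+\eta}{\zeta}+(1-\eta)+d\zeta+O(1/p)\leq\frac2\zeta+d\zeta+O(1/p).
\]
Thus $d\zeta(1-\zeta)\leq2+O(1/p)$. On the other hand, $\zeta=\theta/p+O(1/p)$, so $d\zeta(1-\zeta)\geq2.16-O(1/p)$. This is impossible for large $p$.
\end{proof}

\begin{remark}\normalfont
For $d=2$ and $N=p(p+1)$, the sites of rank 1 are the cells of an Aztec diamond, and the blocks are dominoes. The flat block configurations are the tilings whose two associated alternating sign matrices are permutation matrices. Canary \cite[Theorem 1]{Canary} proved that these correspond to the Baxter permutations of order $p+1$. The exclusion of the faces $2413$ and $3142$ in Step 2 is the smallest instance of that result.
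\end{remark}

\subsection{When the box is large}
The obstructions in cases 2 and 3 occur when the density is close to an integer, or is comparable to the side of the box. The next theorem shows that in large boxes there are no obstructions outside the range where $\mathrm{dist}(\theta,\mathbb{Z})$ is $O(\lceil\theta\rceil/L)$.

\begin{theorem}\label{thm:large}
Let $d\geq2$, $L\equiv\min_aL_a$, $k\equiv\lceil\theta\rceil$ and $\delta\equiv\mathrm{dist}(\theta,\mathbb{Z})$. If
\begin{equation}\label{eq:condition}
\delta\geq24\,d\,4^d\,k/L,
\end{equation}
then there is a perfect arrangement with $m\in\{k-1,k\}$ everywhere in $\cB$. It solves \eqref{opt:geometric} for every convex $\phi$ and satisfies \eqref{eq:cx}. In particular,
\begin{equation}\label{eq:largevalue}
\min_{\bQ\in\Lambda}f(\bQ)=(k-1)\left(N-\tfrac12k|\cB|\right).
\end{equation}
\end{theorem}

\begin{remark}\normalfont
Formula \eqref{eq:largevalue} has the same form as the one-dimensional value in \cite[Theorems 2 and 3]{JL}. We have not optimized the constant in \eqref{eq:condition}, but the orders in $L$ and $k$ cannot be improved in general. With all sides equal to $p+\frac12$, case 2 of Theorem~\ref{thm:negative} has $k=2$ and $\delta\sim(d-2)/(2L)$ for large $p$. Case 3 includes examples with $\delta$ close to $\frac12$ and $k$ close to $L/2$.
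\end{remark}

A packing of disjoint cubes leaves a gap on every line parallel to a side of non-integer length. The main task is to construct $k$ packings whose gaps nevertheless avoid each other. The \emph{gap set} of a packing is the part of the box that it does not cover. Distances are measured in the maximum norm.

\begin{definition}
For positive integers $k$ and $\sigma$, a \emph{$(k,\sigma)$-system} consists of $k$ packings of the same box whose gap sets are at distance at least $\sigma$ from one another. A cube is \emph{common} if it belongs to all $k$ packings.
\end{definition}

\begin{lemma}\label{lem:step}
Suppose that a box $\mathcal C$, possibly of dimension zero, has a $(2k,2\sigma+1)$-system with $q$ common cubes. Let $0\leq r<1$, and let $0\leq u<u'\leq p$ be integers with $u'-u=2k(2\sigma+3)$. Then $[0,p+r)\times\mathcal C$ has a $(k,\sigma)$-system with at least $q(p-u'+u)$ common cubes. Each of its cubes has the form
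\begin{equation}\label{eq:form}
[j,j+1)\times T\ \text{ with }0\leq j<u',\qquad\text{or}\qquad[j+r,j+r+1)\times T\ \text{ with }u\leq j<p,
\end{equation}
where $j$ is an integer and the base $T$ belongs to one of the given packings.
\end{lemma}

\begin{proof}
Denote the given packings by $P_{i,b}$ and their gap sets by $\Gamma_{i,b}$, where $1\leq i\leq k$ and $b\in\{0,1\}$. A cube $T$ has diameter at most one, so at most one of these gap sets is at distance less than $\sigma$ from $T$. We may therefore choose $b(T)\in\{0,1\}$ such that
\begin{equation}\label{eq:far}
\mathrm{dist}(T,\Gamma_{i,b(T)})\geq\sigma\qquad\text{for all }i .
\end{equation}
Split $\{u,\ldots,u'-1\}$ into consecutive runs $Z_{1,0},Z_{1,1},Z_{2,0},\ldots,Z_{k,1}$ of $2\sigma+3$ integers each. Let $t_{i,b}$ be the middle element of $Z_{i,b}$.

The $i$-th new packing $P_i$ is built in two stages. First, for each $T\in P_{i,0}$ put $t=t_{i,b(T)}$, and take the cubes
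\[
[j,j+1)\times T\quad(0\leq j<t),\qquad[j+r,j+r+1)\times T\quad(t\leq j<p).
\]
The cubes with a given $j$ form the $j$-th \emph{layer}. If $j\notin Z_{i,0}\cup Z_{i,1}$, they all have the same first side $I_j$, and no other layer meets $I_j\times\mathcal C$. Second, for all $i'\neq i$ and $j\in Z_{i',1}$, replace the $j$-th layer with $\{I_j\times T;\ T\in P_{i,1}\}$. The result is a packing whose cubes satisfy \eqref{eq:form}. Each common base gives one common cube for every $j\notin[u,u')$.

A gap point of $P_i$ is of one of two kinds. It is \emph{inherited} if its projection on $\mathcal C$ lies in $\Gamma_{i,0}\cup\Gamma_{i,1}$. Otherwise it is \emph{new}, and it lies in $[t,t+r)\times T$ for some $T\in P_{i,0}$ and $t=t_{i,b(T)}$.

Take gap points of $P_i$ and $P_{i'}$, where $i\neq i'$. If both are inherited, their distance is at least $2\sigma+1$. If both are new, their first coordinates differ by more than $2\sigma+2$. Finally, suppose that the first is new, with $T$ and $t$ as above, and that the first coordinates differ by less than $\sigma$. The second point then lies in the slab of a layer of $P_{i'}$ with index in $Z_{i,b(T)}$. That layer is a copy of $P_{i',b(T)}$, so the point projects into $\Gamma_{i',b(T)}$. By \eqref{eq:far}, the distance is again at least $\sigma$.
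\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
\emph{Step 1: packings with disjoint gaps.}
A box of dimension zero is itself a cube, so it has a $(2^dk,2^{d+1}-1)$-system with one common cube. Apply Lemma~\ref{lem:step} to the axes $a=d,d-1,\ldots,1$ in turn. After axis $a$ we have a $(2^{a-1}k,2^a-1)$-system. This step uses
\[
u'-u=2^ak(2^{a+1}+1)\leq\ell\equiv3\cdot4^dk .
\]
Since $\delta\leq\frac12$, condition \eqref{eq:condition} gives $L\geq32\ell$, so there is enough room. Write $p=p_1$ and $r=r_1$. On the first axis we can, and do, choose $p/3\leq u<u'\leq2p/3$.

Let $\cF$ be the set of common cubes of the system obtained in $\cT$. Put $q=|\cF|$, and let $R=A-q$ be the volume of $\cT\setminus\bigcup\cF$. Since $q\geq\prod_{a\geq2}(p_a-\ell)$,
\begin{equation}\label{eq:R}
R/A\leq d(\ell+1)/L\leq\delta/6 .
\end{equation}

Superimpose the $k$ packings of $\cB$. Their gap sets are disjoint, so the multiplicity is $k-1$ or $k$ everywhere. Delete all cubes whose base belongs to $\cF$, and call the remaining arrangement the \emph{core}. Every remaining base lies in a packing that contains $\cF$, so it is disjoint from $\bigcup\cF$. Hence the core has multiplicity zero over $\bigcup\cF$, and $k-1$ or $k$ elsewhere. Integrating over $\cT$ shows that the multiplicity $n_0$ of its projection satisfies
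\begin{equation}\label{eq:n0}
(k-1)R\leq n_0(s)\leq kR .
\end{equation}

\medskip\noindent\emph{Step 2: a flat projection that contains that of the core.}
Take the flat arrangement of $N$ intervals in $[0,L_1)$ given by Lemma~\ref{lem:interlace} and the pair \eqref{eq:floor} of size $N$. Let $n$ be its multiplicity. The numbers of its intervals at $j$ and at $j+r$ exceed
\[
\frac{N(p-j)}{p(p+1)}-1\qquad\text{and}\qquad\frac{N(j+1)}{p(p+1)}-1,
\]
respectively. At every position allowed by \eqref{eq:form}, the number therefore exceeds $N/(3(p+1))-1$. Since $\theta\geq k-1+\delta\geq k\delta$, \eqref{eq:R} gives
\[
\frac N{3(p+1)}\geq\frac{\theta A}6\geq kR .
\]
By \eqref{eq:n0}, the core has at most $kR$ cubes at each position. All these counts are integers, so the projection of the core can be removed from the flat arrangement. The intervals that are left have multiplicity $n-n_0$.

\medskip\noindent\emph{Step 3: distributing the remaining intervals.}
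For $\kappa\in\{p,p+1\}$ we have $|N/\kappa-\theta A|\leq kA/p\leq\delta A/2$. Together with $k-1+\delta\leq\theta\leq k-\delta$, this gives
\[
(k-1)A+\delta A/2-1<n(s)<kA-\delta A/2+1 .
\]
Subtract \eqref{eq:n0}, and use $A=q+R$ and $R\leq\delta A/2$. We obtain $(k-1)q-1<n-n_0<kq+1$, and hence
\[
(k-1)q\leq n(s)-n_0(s)\leq kq .
\]
Sort the remaining intervals by their left endpoints, and assign the $q$ bases of $\cF$ to them cyclically. The intervals that contain a given level are consecutive in this order. Each base therefore receives $k-1$ or $k$ of them.

Together with the core, the resulting cubes form an arrangement of $N$ cubes with $m\in\{k-1,k\}$ everywhere, so it is flat. Its projection is the flat arrangement of Step 2, so it is perfect, and Theorem~\ref{thm:bound} applies. Finally, \eqref{eq:largevalue} follows from the identity $\binom m2=(k-1)m-\binom k2$ for $m\in\{k-1,k\}$.
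\end{proof}

\section{Conjecture}\label{sec:conjecture}
Theorem~\ref{thm:negative} gives arbitrarily large exceptional boxes for $d\geq4$. For $d=3$ it only treats sides between 3 and 4. We expect that the exception persists.

\begin{conjecture}
Let $d=3$ and $p\geq3$. If all sides of $\cB$ lie in $(p,p+1)$, then no arrangement of $p(p+1)^2$ cubes is flat.
\end{conjecture}

\begin{remark}\normalfont
By \eqref{eq:toward}, the blocks of such an arrangement would be determined by its holes, which form a Latin square of order $p+1$. The conjecture says that no Latin square of order at least four satisfies \eqref{eq:ranks}. Our evidence is limited to order four and to the analogous statement for $d\geq4$.
\end{remark}

\begin{remark}\normalfont
We have not determined the minimal overlap in the cases of Theorem~\ref{thm:negative}. Finding it for all boxes in all dimensions includes the existence problem for Hadamard matrices. Indeed, let $4\mid N$ and $d=N-1$, and let all sides equal $1+r$ with $0<r<1$. Then $f$ is concave in each coordinate of each corner, so it has a minimizer with corners in $\{0,r\}^d$. Two such cubes at Hamming distance $j$ overlap in volume $(1-r)^j$. By Plotkin's count \cite{Plotkin}, the mean distance is at most $N/2$. Hence $\min_\Lambda f\geq\binom N2(1-r)^{N/2}$. Equality holds exactly when all distances can be made equal to $N/2$, that is, when a Hadamard matrix of order $N$ exists.
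\end{remark}

\end{document}
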